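# Pooling similar values in probability maps: a square-root law for missed contamination

Claude

*Autonomous unpublished manuscript*

**Summary:** García-Soidán and Menezes (2017) map the risk that a pollutant exceeds a threshold by averaging twice, first over observations with similar values and then over nearby sites. We ask how often, in large samples, a new site is contaminated and yet receives a risk of at most α. The field is arbitrary, but the data are exchangeable and free of ties, the spatial weights do not increase with distance, and the effective number of neighbors diverges. Without the first average, a classical covering argument bounds this miss probability by a multiple of α. With it, under their percentile bandwidths (of order at most 50%, with compactly supported unimodal kernels), we prove that the worst case has exact order $\sqrt\alpha$. For uniform kernels in the plane, when a fraction $m_1$ of the sample is pooled, it is asymptotic as $\alpha\to0$ to $\sqrt{10m_1\alpha}$ for their discrete estimator and to $\sqrt{40m_1\alpha/3}$ for their continuous one. For nonrandom bandwidths in a fixed ratio and any log-concave pooling kernel, one formula gives the worst case up to a factor depending only on the dimension. The loss also occurs without any trend. For a stationary lognormal field with relative nugget η on the log scale, the discrete percentile map reports a risk $p^{1+\eta+o(1)}$ at a typical contaminated site, as the exceedance probability $p$ tends to zero.

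**Keywords:** Covering lemma; Distribution-free inference; Kernel method; Risk map.

## 1. INTRODUCTION

A risk map is often used to decide where no further action is needed. If an agency stops inspecting the zones whose mapped risk is below 1%, it should know how much contaminated land those zones may contain. Let $\{Z(\mathrm s):\mathrm s\in D\subset\mathbb R^d\}$ be the concentration of a pollutant and $x$ a critical value. We call a site *contaminated* if $Z(\mathrm s)>x$ and *clean* otherwise, and we write $F_{\mathrm s}(x)=\mathcal P(Z(\mathrm s)\le x)$.

The usual constructions model the dependence, through an indicator variogram (Journel, 1983) or through a trend and a residual variogram (Fernández-Casal et al., 2018). García-Soidán and Menezes (2017) avoid both. Each exceedance indicator is replaced by an average over the observations with a similar *value*, wherever these were collected, and the results are then smoothed in space. The first step is the distinctive part of their proposal. It resembles the neighborhood filters of image processing (Buades et al., 2005).

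They observed that spatial smoothing alone converges to an indicator, and the first step was meant to restore consistency for $F_{\mathrm s}(x)$. Remark 2.1 shows that it does not. The map can still be read as a forecast of contamination at an unsampled site, which raises the question studied here: *what does pooling by value do to the reliability of a low mapped risk?*

Guarantees for locally weighted distribution functions have mainly been studied in conformal prediction. Uncorrected local weights may undercover, and Guan (2023) and Hore and Barber (2025) repair this by recalibration and randomization, respectively. Mao et al. (2024) obtain spatial validity from exact or local exchangeability. Finite-sample bounds are available under smoothness (Conrad et al., 2026), and GeoUniCP (2026) bounds the loss of coverage by a total variation distance. These works treat one weighting by location. We know of no earlier guarantee for a weighting by value followed by one by location.

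Two ideas used below are not new. A single spatial average is controlled by the covering argument of Besicovitch (1945), which has a statistical counterpart in Stone (1977) and whose constant is a strict kissing number (Aldaz, 2021). Moreover, if both steps were averages over fixed partitions, an upper bound $\sqrt\alpha$ would follow from the inequality $\mathrm E[f\,\mathrm E(f|\mathcal F_1)\,\mathrm E(f|\mathcal F_2)]\ge(\mathrm Ef)^3$, valid for bounded $f\ge0$ (Chu, 2011). Our contribution is to determine the worst case for the actual estimators, whose windows overlap and depend on the data, and to show that the loss arises for standard geostatistical models.

Section 2 gives the worst-case results and their consequences for bandwidth selection. Gaussian and lognormal fields are analyzed in Section 3, and Section 4 concludes. The proofs are in the Appendices.

## 2. METHODS

Let $Z_i=Z(\mathrm s_i)$ be observed for $1\le i\le n$. The two steps are

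$$\psi_i=\frac{\sum_jK_1\left(\frac{Z_i-Z_j}{h_1}\right)\chi_j}{\sum_jK_1\left(\frac{Z_i-Z_j}{h_1}\right)},\qquad \hat R(\mathrm s)=\frac{\sum_iK\left(\frac{\mathrm s-\mathrm s_i}{h}\right)\psi_i}{\sum_iK\left(\frac{\mathrm s-\mathrm s_i}{h}\right)},\tag{1}$$

with $\hat R(\mathrm s)=1$ if its denominator vanishes. The *discrete map* $\hat R_1$ uses $\chi_j=I_{\{Z_j>x\}}$. The *continuous map* $\hat R_2$ uses $\chi_j=\mathcal K_2((Z_j-x)/h_2)$, where $\mathcal K_2$ is the distribution function of a kernel $K_2$. These are the complements of estimators (5) and (7) of García-Soidán and Menezes (2017). The *one-step map* $\hat R_0$ takes $\psi_i=I_{\{Z_i>x\}}$.

**Remark 2.1** *If $K_1$ and $K_2$ vanish outside $[-1,1]$, then*

$$I_{\{Z_i>x+h_1+h_2\}}\le\psi_i\le I_{\{Z_i>x-h_1-h_2\}}.$$

*Thus $\hat R_1$ and $\hat R_2$ lie between the one-step maps at the thresholds $x\pm(h_1+h_2)$. Suppose that $F_{\mathrm s}$ is continuous and that the one-step map converges to the indicator at every threshold, as in Appendix A of García-Soidán and Menezes (2017). Then both maps converge to $I_{\{Z(\mathrm s)>x\}}$ as $h_1,h_2\to0$. The consistency asserted in their Appendices B and C therefore fails when $0<F_{\mathrm s}(x)<1$.*

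Let $(\mathrm s_0,Z_0)$ be a further site and its unobserved value. The *miss probability* at level α is

$$\pi_n(\alpha)=\mathcal P\left(Z_0>x,\ \hat R(\mathrm s_0)\le\alpha\right).$$

A calibrated forecast would satisfy $\pi_n(\alpha)\le\alpha$. We assume throughout:

(i) The pairs $(\mathrm s_i,Z_i)$, $0\le i\le n$, are exchangeable, and $x,Z_0,\dots,Z_n$ are almost surely distinct.

(ii) $K(\mathrm t)$ is a bounded density, continuous at the origin, and a nonincreasing function of $\|\mathrm t\|$.

(iii) $K_1$ and $K_2$ are symmetric densities, and $K_1$ is bounded, continuous at 0 and nonincreasing on $[0,\infty)$.

(iv) $w_n=K(0)\big/\sum_{i=0}^nK((\mathrm s_0-\mathrm s_i)/h)\to0$ in probability.

Exchangeability holds whenever the sites are independent, identically distributed and independent of the field. No stationarity or mixing is needed. Condition (iv) says that the effective number of neighbors diverges. Subject to it, $h$ may be chosen in any way, including balloon rules and cross-validation.

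Fix the kernels and the rules for $h_1$ and $h_2$. The *worst-case miss probability* is

$$\Pi(\alpha)=\sup\ \limsup_{n\to\infty}\pi_n(\alpha),$$

where the supremum runs over all sequences of distributions and all rules for $h$ satisfying (i) and (iv). Our lower bounds use little of this freedom. They hold for any fixed $h$, with independent sites and $Z=\mu+Y$, where μ is a smooth trend and $Y$ is a small independent error.

Let κ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise angles exceed 60°, so that $\kappa=2$ on the line and $\kappa=5$ in the plane. The classical argument recalled in Appendix A gives $\Pi(\alpha)\le\kappa\alpha$ for the one-step map. This is our benchmark.

### 2.1. Bandwidths in a fixed ratio

Suppose that $h_2=\lambda h_1$ for a constant $\lambda>0$. For $u\ge0$, put $\omega(u)=K_1(u)/K_1(0)$. Put $g(u)=\mathcal K_2(-u/\lambda)$ for the continuous map and $g(u)=0$ for the discrete one. Define

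$$\Gamma(\alpha)=\sup_{u\ge0}\ \min\left\{\sqrt{\alpha\,\omega(u)},\ \frac{\alpha}{g(u)}\right\},\tag{2}$$

with $\alpha/0=\infty$.

**Theorem 2.2** *Assume (i)–(iv), let $K_1$ be log-concave, and let $h_1$ be nonrandom, with $h_2=\lambda h_1$. For both maps and all $0<\alpha\le1/4$,*

$$\tfrac14\,\Gamma(\alpha)\le\Pi(\alpha)\le2(\kappa+1)\,\Gamma(\alpha).$$

*In particular, $\Pi(\alpha)=O(\alpha)$ as $\alpha\to0$ if and only if $\inf\{g(u):\omega(u)>0\}>0$.*

The square root comes from two successive dilutions. Suppose that a small fraction $a$ of the sites is contaminated. Clean values near the threshold, observed in another part of the region, can reduce their scores $\psi_i$ to order $a$. Spatial neighbors with very low values then reduce the map to order $a^2$.

Table 1 evaluates (2). There, *compact kernels* vanish outside $[-1,1]$ and satisfy $K_l(u)\asymp(1-|u|)^{e_l}$ inside, with $e_1,e_2\ge0$. The symbol $\asymp$ denotes equality up to positive constant factors.

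**Table 1.** Order of $\Pi(\alpha)$ as $\alpha\to0$, under the conditions of Theorem 2.2.

| Map | Kernels $K_1,K_2$ | Bandwidths | Order |
|---|---|---|---|
| Discrete | any | any | $\alpha^{1/2}$ |
| Continuous | compact | $h_2<h_1$ | $\alpha^{1/2}$ |
| Continuous | compact | $h_2=h_1$ | $\alpha^{(e_1+e_2+1)/(e_1+2e_2+2)}$ |
| Continuous | compact | $h_2>h_1$ | $\alpha$ |
| Continuous | Gaussian | $h_2=\lambda h_1$ | $\alpha^{\nu}(\log\frac1\alpha)^{\nu-1/2}$, with $\nu=\frac{\lambda^2+1}{\lambda^2+2}$ |

For Epanechnikov kernels, the exponent passes from $1/2$ through $3/5$ to $1$ as $h_2$ crosses $h_1$. For Gaussian kernels, no ratio gives a linear bound.

### 2.2. Percentile bandwidths

García-Soidán and Menezes (2017) propose the following rules for computing $\psi_i$:

- $h_1$ is the percentile of order $m_1$ of the distances $|Z_i-Z_j|$, $j\ne i$.
- $h_2$ is the percentile of order $m_2$ of the distances $|x-Z_j|$, over those $j$ with $K_1((Z_i-Z_j)/h_1)>0$.

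We take the percentile of order $m$ of $r$ numbers to be the $\lceil mr\rceil$-th smallest. Their simulations use $m_1=0.2$ and $m_2=0.1$.

**Theorem 2.3** *Assume (i)–(iv), let $K_1$ and $K_2$ vanish outside $[-1,1]$, and use the percentile rules with $m_1,m_2\in(0,1/2]$. Let $0<\alpha\le m_1/(4\kappa)$.*

*(a) For both maps,*

$$\tfrac12\sqrt{m_1\alpha}\le\Pi(\alpha)\le2\sqrt{\kappa m_1\alpha}.$$

*(b) For the discrete map, $\Pi(\alpha)\le\sqrt{2\kappa m_1\alpha}$. If $K$ and $K_1$ are uniform on their closed unit balls, then also*

$$\Pi(\alpha)\ge\sqrt{2\kappa m_1\alpha}-(\kappa-1)m_1\alpha.$$

*(c) For the continuous map, with the same uniform $K$ and $K_1$,*

$$\Pi(\alpha)=(1+o(1))\sqrt{\tfrac83\,\kappa m_1\alpha}\qquad\text{as }\alpha\to0.$$

The constant in (c) depends on neither $K_2$ nor $m_2$. It exceeds the one in (b), so this smoothing of the indicator makes the worst case slightly worse for small α. Table 2 shows the size of the effect.

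**Table 2.** Worst-case miss probability in the plane, for uniform kernels and $m_1=0.2$.

| Level α | One-step map | Discrete map |
|---|---|---|
| 1% | at most 5% | between 13.3% and 14.2% |
| 0.1% | at most 0.5% | between 4.39% and 4.48% |
| 0.01% | at most 0.05% | between 1.40% and 1.42% |

### 2.3. Consequences for the choice of the bandwidths

One might try to remove the square root by pooling according to ranks, or by rebalancing the weights. This fails as long as the indicators are spread over a fixed share of the sample and the lowest values ignore the highest.

**Proposition 2.4** *Assume (ii) and fix $h$. Replace the first step by $\psi_i=\sum_jv_{ij}I_{\{Z_j>x\}}$, with arbitrary data-dependent weights satisfying $0\le v_{ij}\le1/(mn)$ for some fixed $m\in(0,1]$. Suppose that $v_{ij}=0$ whenever $Z_i$ is in the lowest third of the sample and $Z_j$ is in the highest third. Then, for each $0<\alpha\le1/4$, there is a model with $\pi_n(\alpha)\to\frac12\sqrt{m\alpha}$.*

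Table 1 suggests a remedy of another kind. Take compact kernels, keep the percentile rule for $h_1$, and set $h_2=\lambda h_1$ with $\lambda>1$. Every value pooled with a contaminated one exceeds $x-h_1$, so each contaminated site has $\psi_i\ge\mathcal K_2(-1/\lambda)$. Relations (A.1) and (A.2) below then give

$$\Pi(\alpha)\le\frac{\kappa\alpha}{\mathcal K_2(-1/\lambda)}.$$

Since $h_2$ no longer depends on $x$, the map is monotone in the threshold for a given $h$. The price is a stronger smoothing of the distribution function.

## 3. STUDY OF GAUSSIAN AND LOGNORMAL FIELDS

The models behind the lower bounds are built for the purpose. We now consider two standard models with a constant trend. Let $G$ be a measurable stationary Gaussian field with mean 0, variance 1 and a continuous correlation function that vanishes at infinity. Let the $W_i$ be independent standard normal variables, independent of $G$, and set

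$$Z_i=\phi(X_i),\qquad X_i=\sqrt{1-\eta}\,G(\mathrm s_i)+\sqrt\eta\,W_i.\tag{3}$$

Here $\eta\in(0,1]$ is the share of the variance due to the nugget. We take $\phi(t)=t$ in the Gaussian case and $\phi(t)=e^{\sigma t}$, $\sigma>0$, in the lognormal case.

The sites follow a mixed increasing domain design. That is, $\mathrm s_i=\beta\mathrm u_i$, where $\mathrm u_0,\mathrm u_1,\dots$ are independent draws from a fixed density, independent of $G$ and the $W_i$. The nonrandom sequences β and $h$ satisfy $\beta\to\infty$, $h\to0$ and $n(h/\beta)^d\to\infty$.

**Theorem 3.1** *In this setting, assume (ii) and (iii), with $K$ compactly supported and $K_1$ a compact kernel as in Table 1. Choose $h_1$ by the percentile rule, with $m_1\in(0,1)$ fixed. Write $p=\mathcal P(Z_0>x)$ and*

$$\theta=\begin{cases}1+\dfrac{(\eta-1/2)_+^2}{\eta}&\text{in the Gaussian case,}\\[2mm]1+\eta&\text{in the lognormal case,}\end{cases}$$

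*where $t_+=\max(t,0)$. Then, for every $\varepsilon>0$, the discrete map satisfies*

$$\lim_{x\to\infty}\ \liminf_{n\to\infty}\ \mathcal P\left(p^{\theta+\varepsilon}<\hat R_1(\mathrm s_0)<p^{\theta-\varepsilon}\ \middle|\ Z_0>x\right)=1.$$

When $\theta>1$, nearly all contaminated sites are thus assigned a risk far below the regional average $p$. At the level $\alpha=p^{\theta-\varepsilon}$, the miss probability is asymptotic to $\alpha^{1/(\theta-\varepsilon)}$. Independent lognormal observations have $\theta=2$, so they already attain the worst exponent allowed by Theorem 2.3.

The first step is responsible. The proof shows that the one-step map converges to the calibrated forecast $\mathcal P(Z_0>x\mid G(\mathrm s_0))$, which equals $p^{\eta+o(1)}$ at a typical contaminated site. The scale of measurement also matters. Taking logarithms of lognormal data lowers θ, but it brings θ down to 1 only if $\eta\le1/2$.

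**Remark 3.2** *Theorem 3.1 does not cover the continuous map, whose far tail is governed by the rule for $h_2$. For a fixed sample and large $x$, that rule gives $h_2=x-Z^*$ for a fixed sample value $Z^*$. The larger values then have $\chi_j=\mathcal K_2(-1+(Z_j-Z^*)/(x-Z^*))\asymp x^{-e_2-1}$ for a compact $K_2$, whatever the tail of the data.*

## 4. CONCLUSIONS

The two-step maps do have a guarantee that requires neither a trend nor a variogram. It concerns the probability of missing a contaminated site, and under the percentile rules its exact order is $\sqrt\alpha$, against at most order α for plain spatial smoothing. For the discrete map, a polynomial loss is already present in lognormal fields with a nugget. With compact kernels, a linear bound is recovered by taking $h_2$ to be a fixed multiple of $h_1$ greater than one.

The guarantees are averages over a random target site and do not apply to a prescribed location. We have found the sharp constants only for uniform $K$ and $K_1$ under the percentile rules. Their values for other kernels remain open.

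## APPENDIX

## A. PROPERTIES OF THE SPATIAL AVERAGE

**Reduction for the upper bounds.** Consider all $n+1$ pairs. For $j\ne i$, let $\psi_j^{(i)}$ be the first-step score of $j$ computed after deleting pair $i$, and put $y_j=\min_{i\ne j}\psi_j^{(i)}$. Fix $\varepsilon\in(0,1)$. Let $A$ be the set of contaminated indices $i$ for which there is a closed ball $B_i$, centered at $\mathrm s_i$, such that the mean of the $y_j$ with $\mathrm s_j\in B_i$ is at most $\alpha+\varepsilon$. Write $M=|A|$.

Suppose that $Z_0>x$, $\hat R(\mathrm s_0)\le\alpha$ and $w_n\le\varepsilon$. Since $y_0\le1$ and $y_j\le\psi_j^{(0)}$ for $j\ge1$, the mean of $y_0,\dots,y_n$ with weights $K((\mathrm s_0-\mathrm s_j)/h)$ is at most $\alpha+\varepsilon$. By (ii), this mean is a convex combination of unweighted means over closed balls centered at $\mathrm s_0$. Hence $0\in A$. The definition of $A$ does not involve $h$ and treats all indices alike, so (i) yields

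$$\pi_n(\alpha)\le\frac{\mathrm E[M]}{n+1}+\mathcal P(w_n>\varepsilon).\tag{A.1}$$

Next, select a largest ball $B_i$, $i\in A$, discard the indices whose sites lie in it, and repeat. The selected balls cover the sites of $A$, and none contains the center of another. If a point t lies in two selected balls $B_i$ and $B_l$, then it is neither center, and

$$\|\mathrm s_i-\mathrm s_l\|>\max\{\|\mathrm s_i-\mathrm t\|,\|\mathrm s_l-\mathrm t\|\}.$$

The angle at t therefore exceeds 60°, so no point lies in more than κ selected balls. Summing over these balls gives

$$\sum_{j\in A}y_j\le\kappa(\alpha+\varepsilon)(n+1).\tag{A.2}$$

Each upper bound follows by deducing from (A.2) a deterministic bound on $M$, inserting it in (A.1), and letting $n\to\infty$ and then $\varepsilon\to0$. For the one-step map, $y_j=1$ on $A$, whence $\Pi(\alpha)\le\kappa\alpha$.

For $j\in A$, let $r_j\in\{1,\dots,M\}$ be the increasing rank of $Z_j$ within $A$. After any single deletion, at least $r_j-1$ values remain in $(x,Z_j]$.

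**Models for the lower bounds.** A *cluster* is specified by a location, a level and a mass. Take finitely many clusters of total mass 1, and $\delta>0$. Choose disjoint closed balls, one per cluster, each lying within distance δ of its location. Draw the sites independently, by selecting a ball according to the masses and then a uniform point in it. Let μ be a smooth function equal to the corresponding level on each ball, and add independent errors that are uniform on $(-\delta,\delta)$. With $h$ fixed, (i) and (iv) hold.

A *remote* cluster is located at distance $L$ from the origin. Limits are taken as $n\to\infty$, then $\delta\to0$, then $L\to\infty$. The sample proportions converge almost surely to the masses. By (ii), the limiting map at the origin weights the clusters located there in proportion to their masses, and it ignores the remote ones.

Suppose that the contaminated clusters have total mass $a$, and that the upper limit of the map is strictly below α on each of them. Then $\pi_n(\alpha)\to a$ for some fixed δ and $L$, and so $\Pi(\alpha)\ge a$.

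**Proof of Proposition 2.4.** Let $a=\frac12\sqrt{m\alpha}\le\frac14$. Place at the origin a cluster of level $x-2$ and mass $1/4$, and one of level $x+1$ and mass $a$. Give the remaining mass to a remote cluster of level $x-1$. For large $n$, the first cluster lies in the lowest third of the sample and the second in the highest third. Their limiting scores are thus 0 and at most $a/m$, respectively. The limiting map at the origin is at most

$$\frac{a}{a+1/4}\cdot\frac am<\frac{4a^2}{m}=\alpha.\qquad\square$$

## B. PROPERTIES OF THE MAPS WITH A FIXED BANDWIDTH RATIO

**Upper bound in Theorem 2.2.** Write $\gamma=\Gamma(\alpha)$. Taking $u=0$ in (2) shows that $\gamma\ge2\alpha$, because $g(0)\le1/2$ and $\alpha\le1/4$. Also by (2), every $u\ge0$ satisfies

$$\omega(u)\le\gamma^2/\alpha\qquad\text{or}\qquad g(u)\ge\alpha/\gamma.$$

Call a clean value $x-uh_1$ *weak* if the first inequality holds. Every other clean value has $\chi\ge\alpha/\gamma$, and every contaminated value has $\chi\ge1/2\ge\alpha/\gamma$.

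Take $j\in A$, write $Z_j=x+th_1$, and delete any $i\ne j$. Divide the numerator and the denominator of $\psi_j^{(i)}$ by $K_1(0)$, and call the results $S$ and $T$. Then $S>0$, and the values in $(x,Z_j]$ give

$$S\ge\tfrac12(r_j-1)\,\omega(t).$$

Log-concavity gives $\omega(t+u)\le\omega(t)\omega(u)$. Hence the weak values contribute at most $n\omega(t)\gamma^2/\alpha$ to $T$. The other values contribute at most $S\gamma/\alpha$. It follows that

$$\psi_j^{(i)}=\frac ST\ge\frac\alpha\gamma\cdot\frac{S}{S+n\gamma\,\omega(t)}\ge\frac\alpha\gamma\cdot\frac{r_j-1}{r_j-1+2n\gamma}.$$

Thus $y_j\ge\alpha/(2\gamma)$ for all but at most $2n\gamma+1$ members of $A$. By (A.2),

$$M\le2n\gamma+1+2\kappa\gamma(1+\varepsilon/\alpha)(n+1),$$

which gives $\Pi(\alpha)\le2(\kappa+1)\gamma$.

**Lower bound in Theorem 2.2.** Rescale the values about $x$ so that $h_1=1$. The function ω is nonincreasing, and continuous at 0 and in the interior of its support, while $g$ is continuous. The supremum in (2) may therefore be restricted to the points $u>0$ in that interior. Fix such a point and put

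$$a=\tfrac14\min\left\{\sqrt{\alpha\,\omega(u)},\ \alpha/g(u)\right\}\le\tfrac18.$$

Use three clusters:

- at the origin, level $x-L$ and mass $1/2$;
- at the origin, level $x+2\delta$ and mass $a$;
- remote, level $x-u$ and mass $1/2-a$.

The score of the first cluster tends to 0. The limiting score of the second is at most

$$\frac{a+(1/2-a)\,\omega(u)g(u)}{a+(1/2-a)\,\omega(u)}\le g(u)+\frac{2a}{\omega(u)}.$$

Consequently, the limiting map at the origin is at most

$$2a\,g(u)+\frac{4a^2}{\omega(u)}\le\frac\alpha2+\frac\alpha4<\alpha.$$

Hence $\Pi(\alpha)\ge a$, and we take the supremum over $u$.

Finally, as α decreases to 0, the ratio $\Gamma(\alpha)/\alpha$ increases to $\sup\{1/g(u):\omega(u)>0\}$. This proves the last assertion. $\square$

**Entries of Table 1.** We always have $2\alpha\le\Gamma(\alpha)\le\sqrt\alpha$, with equality on the right for the discrete map. For compact kernels there are three cases.

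- If $\lambda<1$, then $g(\lambda)=0<\omega(\lambda)$, so $\Gamma(\alpha)\asymp\sqrt\alpha$.
- If $\lambda>1$, then $g\ge\mathcal K_2(-1/\lambda)>0$ wherever $\omega>0$, so $\Gamma(\alpha)\asymp\alpha$.
- If $\lambda=1$ and $v=1-u$, the terms in (2) have orders $\sqrt{\alpha v^{e_1}}$ and $\alpha v^{-e_2-1}$. They balance at $v^{e_1+2e_2+2}=\alpha$, which gives the stated exponent.

For Gaussian kernels, $\omega(u)=e^{-u^2/2}$ and $g(u)\asymp u^{-1}e^{-u^2/(2\lambda^2)}$ for large $u$. The terms in (2) cross where $\omega g^2=\alpha$. At that point $u^2\asymp\log(1/\alpha)$ and $\Gamma(\alpha)=\omega g\asymp u^{-1}(\alpha u^2)^\nu$.

## C. PROPERTIES OF THE MAPS WITH PERCENTILE BANDWIDTHS

We prove Theorem 2.3. Put $k=\lceil m_1(n-1)\rceil$. Since the values are distinct, the *window* $[Z_j-h_1,Z_j+h_1]$ contains $k+1$ or $k+2$ of the $n$ values in use.

**Upper bounds in (a) and (b).** Take $j\in A$, delete any $i\ne j$, and consider the discrete score. It equals 1 if no clean value has positive weight. Otherwise, let $v>0$ be the largest weight of a clean value. The $r\ge r_j-1$ values in $(x,Z_j]$ have weight at least $v$, so at most $k+2-r$ clean values have positive weight. The score is then at least $r/(k+2)$. The continuous score is at least half the discrete one. Therefore

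$$y_j\ge c\,\min\left\{1,\frac{r_j-1}{k+2}\right\},$$

with $c=1$ for the discrete map and $c=1/2$ for the continuous map. Summing and using (A.2), we obtain

$$c\int_0^{M/(n+1)}\min\{1,t/m_1\}\,dt\le\kappa(\alpha+\varepsilon)+O(1/n),\tag{A.3}$$

with a deterministic remainder. As a function of its upper limit $a$, the integral is continuous and strictly increasing, and it equals $a^2/(2m_1)$ for $a\le m_1$. Since $\kappa\alpha/c\le m_1/2$, we conclude that $\Pi(\alpha)\le\sqrt{2\kappa m_1\alpha/c}$.

**Upper bound in (c).** Now all values in a window have equal weight. Let $k'=\lceil3k/4\rceil$, and let $x-\Delta$ be the $k'$-th largest clean value among $Z_0,\dots,Z_n$. Set $\Delta=\infty$ if there are fewer than $k'$ clean values. Let $M_0$ count the members of $A$ with values at most $x+\Delta$.

Take $j\in A$ and delete any $i\ne j$. If the window of $j$ has fewer than $k'$ clean values, then at least a quarter of its values are contaminated, and $\psi_j^{(i)}\ge1/8$.

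Otherwise the window reaches $x-\Delta$. Since its center exceeds $x$, it contains $[x-\Delta,\max\{x+\Delta,Z_j\}]$. At least $k'-1$ of its values lie within Δ of $x$, and $k'-1\ge\lceil m_2(k+2)\rceil$ for large $n$. Hence $h_2\le\Delta$. The values above $x+\Delta$ then have $\chi=1$, while those in $(x,x+\Delta]$ have $\chi\ge1/2$. Combining the two cases and allowing for the deleted value,

$$y_j\ge\min\left\{\frac18,\ \frac{M_0/2+(r_j-M_0)_+-1}{k+2}\right\}.$$

By (A.3), $M/(k+2)\le1/8$ when $\alpha+\varepsilon$ is small and $n$ is large. The minimum is then given by the second term, and

$$\sum_{j\in A}y_j\ge\frac{MM_0+(M-M_0)^2-2M}{2(k+2)}\ge\frac{3M^2/8-M}{k+2}.$$

The last step uses $MM_0+(M-M_0)^2=M^2-M_0(M-M_0)\ge3M^2/4$. Now (A.2) gives $\Pi(\alpha)\le\sqrt{8\kappa m_1\alpha/3}$ for all small α.

**Lower bound in (a).** Let $a=\frac12\sqrt{m_1\alpha}$, so that $a<m_1/4$. Use three clusters:

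- at the origin, level $x-L$ and mass $1-m_1/2-a$;
- at the origin, level $x+1$ and mass $a$;
- remote, level $x-1$ and mass $m_1/2$.

The first cluster has mass above $m_1$, so its windows contain only its own values. Its discrete score is 0. Its continuous score is at most $\mathcal K_2(-(L-\delta)/(L+\delta))$, which tends to 0.

The other two clusters have total mass below $m_1$. A contaminated site therefore has $h_1\ge L$, and the weights it gives to these two clusters tend to $K_1(0)$. Their total mass exceeds $m_1m_2$, so $h_2\le1+\delta$, and χ tends to 0 on all clean values. For either map, the limiting score of a contaminated site is thus at most $a/(a+m_1/2)$. The limiting map at the origin is at most

$$\frac{a}{1-m_1/2}\cdot\frac{2a}{m_1}\le\frac23\,\alpha.$$

**Lower bounds in (b) and (c).** Take κ unit vectors with pairwise angles above 60°, and multiply them by a factor slightly smaller than $h$. This gives κ locations at distance less than $h$ from the origin and more than $h$ from each other.

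Let $0<a<m_1$. Take $b=0$ for the discrete map. For the continuous map, take $b=a/2$ and require $a<m_1m_2$. Place a clean cluster of level $x-1$ and mass $1-a$ at the origin. For an integer $J\ge1$, divide the contaminated mass into the following groups:

- group 0, of level $x+2\delta$ and mass $b$;
- groups $l=1,\dots,J$, of level $x+4^l$ and mass $(a-b)/J$ each.

Split every group equally among the κ locations.

Since $1-a>m_1$, the score of the clean cluster tends to 0, as above. Since $a<m_1$, the window of a site in group $l$ has its lower end within $O(\delta)$ of $x-1$. Its upper end is then $x+1+O(\delta)$ for $l=0$, and $x+2\cdot4^l+1+O(\delta)$ for $l\ge1$. The window therefore contains groups $0,\dots,l$ and no later group.

For the continuous map, $b<m_1m_2<m_1-(a-b)$, so $h_2$ lies within δ of 1. Thus χ tends to 0 on the clean cluster, to $1/2$ on group 0 and to 1 on the other groups. For both maps, the limiting score of group $l$ is

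$$\frac1{m_1}\left(\frac b2+\frac{l(a-b)}{J}\right).$$

As $J\to\infty$, the sum of these scores, weighted by the masses, tends to

$$\frac{b^2+b(a-b)+(a-b)^2}{2m_1}=\frac{a^2-b(a-b)}{2m_1}.$$

The spatial average at one of the κ locations includes exactly the clusters at that location and at the origin, of total mass $a/\kappa+1-a$. Taking $J$ large, we conclude that $\Pi(\alpha)\ge a$ whenever

$$\frac{a^2-b(a-b)}{2m_1}<\alpha\,\{\kappa-(\kappa-1)a\}.$$

For $b=0$, this holds with $a=\sqrt{2\kappa m_1\alpha}-(\kappa-1)m_1\alpha$, which lies in $(0,m_1)$. For $b=a/2$, the left side is $3a^2/(8m_1)$. The inequality then holds with $a=\rho\sqrt{8\kappa m_1\alpha/3}$, for any fixed $\rho\in(0,1)$ and all small α. $\square$

## D. PROPERTIES OF THE DISCRETE MAP UNDER MODEL (3)

We prove Theorem 3.1. Let $F$ be the distribution function of $Z_0$. For $z$ in the range of φ, define $r(z)$ by $F(z+r(z))-F(z-r(z))=m_1$, and put

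$$\psi(z)=\frac{\int_{(x,\infty)}K_1\left(\frac{z-z'}{r(z)}\right)dF(z')}{\int K_1\left(\frac{z-z'}{r(z)}\right)dF(z')},\qquad R(v)=\mathrm E\left[\psi\left(\phi(v+\sqrt\eta\,W_0)\right)\right].$$

Write $V_i=\sqrt{1-\eta}\,G(\mathrm s_i)$.

**The limit in $n$.** We first show that, for fixed $x$,

$$\hat R_1(\mathrm s_0)-R(V_0)\to0\quad\text{in probability.}\tag{A.4}$$

Given the sites, $(X_1,X_2)$ is bivariate normal, with a correlation that tends to 0 almost surely. By dominated convergence, the variance of the empirical distribution function $F_n$ tends to 0 at each point. Since $F$ is continuous, $\sup|F_n-F|\to0$ in probability.

Define $\psi_{[n]}$ like ψ, with $F_n$ in place of $F$ and with $r(z)$ replaced by the distance $r_n(z)$ from $z$ to its $(k+1)$-th closest sample value. Then $\psi_i=\psi_{[n]}(Z_i)$. If $F_n\to F$ uniformly and $z_n\to z$, then $r_n(z_n)\to r(z)$. The integrands have total variation at most $2K_1(0)$, which allows us to replace $F_n$ by $F$, and they converge almost everywhere. Hence $\psi_{[n]}(z_n)\to\psi(z)$. Passing to subsequences shows that $\psi_{[n]}\to\psi$ in probability, uniformly on compact subsets of the range of φ.

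Let $c_i$ be the normalized spatial weights at $\mathrm s_0$. By the Lebesgue differentiation theorem and $n(h/\beta)^d\to\infty$, the number of sites within any fixed multiple of $h$ from $\mathrm s_0$ diverges in probability. Thus the weights are defined with probability tending to 1, and $\max_ic_i\to0$ in probability. They depend only on the sites, so

$$\mathrm E\Big[\sum_ic_iI_{\{|X_i|>t\}}\Big]\le\mathcal P(|X_0|>t)\quad\text{for every }t.$$

We may therefore replace $\psi_{[n]}$ by ψ in $\sum_ic_i\psi_{[n]}(Z_i)$.

Given the sites and $G$, the variables $\psi(Z_i)$ are independent, lie in $[0,1]$ and have means $R(V_i)$. Hence $\sum_ic_i\{\psi(Z_i)-R(V_i)\}\to0$ in probability. The function $R$ is Lipschitz, being a Gaussian convolution of a bounded function. Finally, $\mathrm E\sum_ic_i|V_i-V_0|\to0$, because $K$ has compact support, $h\to0$ and $G$ is mean-square continuous. This proves (A.4). With the indicator in place of ψ, the same argument gives the limit of the one-step map quoted in Section 3.

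**The limit in $x$.** Let $q=F^{-1}(1-m_1)$. The function $r$ is 1-Lipschitz, so the upper end $z+r(z)$ of the window is nondecreasing. The lower end $z-r(z)$ tends to $q$ from below as $z\to\infty$. For large $z$, the lower end thus lies in $[q-1,q]$ and the upper end in $[2z-q,2z-q+1]$. It follows that, for large $x$,

$$\psi(z)=0\qquad\text{if }z\le(x+q-1)/2.$$

For large $z$, a point of the window at distance at least 1 from both ends has weight at least a constant times $z^{-e_1}$. Applying this to $[q+1,q+2]$ in the denominator gives

$$\psi(z)\le Cz^{e_1}p\qquad\text{if }z>(x+q-1)/2.$$

Applying it to $(x,x+1]$ in the numerator gives

$$\psi(z)\ge C^{-1}z^{-e_1}\{F(x+1)-F(x)\}\qquad\text{if }z\ge(x+q+2)/2.$$

Here and below, $C$ does not depend on $x$ or $z$.

Write $x=\phi(\xi)$. Both $p$ and $F(x+1)-F(x)$ have the form $\exp\{-\xi^2/2+O(\xi)\}$. Moreover, $\phi^{-1}(x/2+O(1))=\zeta\xi+O(1)$, with $\zeta=1/2$ in the Gaussian case and $\zeta=1$ in the lognormal case. For large ξ and all $t$, we therefore have

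$$e^{-C(\xi+t)}I_{\{t\ge\zeta\xi+C\}}\le e^{\xi^2/2}\,\psi(\phi(t))\le e^{C(\xi+t)}I_{\{t\ge\zeta\xi-C\}}.$$

Let $\bar\Phi$ be the standard normal tail function. A normal variable $U$ with mean $v$ and variance η satisfies

$$\mathrm E\left[e^{\pm CU}I_{\{U\ge t\}}\right]=e^{\pm Cv+C^2\eta/2}\ \bar\Phi\left(\frac{t-v\mp C\eta}{\sqrt\eta}\right).$$

Also, $\log\bar\Phi(c\,\xi+O(1))=-c_+^2\xi^2/2+O(\xi)$ for every real $c$. Hence, uniformly for $v-(1-\eta)\xi$ in a bounded set,

$$\log R(v)=-\frac{\xi^2}{2}\left\{1+\frac{(\zeta-1+\eta)_+^2}{\eta}\right\}+O(\xi)=\theta\log p+O(\xi).\tag{A.5}$$

The law of $(V_0,X_0)$ does not depend on $n$, and $V_0-(1-\eta)X_0$ is independent of $X_0$. Given $X_0>\xi$, the difference $X_0-\xi$ is bounded in probability as $\xi\to\infty$, and so is $V_0-(1-\eta)\xi$. By (A.5), the conditional probability that $p^{\theta+\varepsilon}<R(V_0)<p^{\theta-\varepsilon}$ tends to 1. Since this interval is open, (A.4) completes the proof.

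On the same event, the one-step limit is $\bar\Phi((\xi-V_0)/\sqrt\eta)=p^{\eta+o(1)}$ in probability, as stated in Section 3. $\square$
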